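# The exact residual exponent of a conjugate gradient projection method at interior solutions of monotone equations in dimension $n\ge 9$

Claude

*Autonomous unpublished manuscript*

**Abstract** Abubakar, Kumam and Awwal proved that their conjugate gradient projection method satisfies $\liminf\|F(x_k)\|=0$ on every solvable convex constrained equation with $F$ monotone and Lipschitz on $\mathbb R^n$. We determine how large a factor $k^p$ can be inserted in this statement. For $n\ge9$ and runs converging to an interior point of the feasible set, the supremum of the admissible $p$ is an explicit number $\pi_n=\frac12+\frac{\ln n}{n}+O(\frac1n)$. For each $p>\pi_n$ we construct a single equation on which the residual is at least a constant times $k^{-p}$ at every iteration. For $n\ge 9$, the same number is the exact exponent of the Krasnosel'skiĭ–Mann and proximal point iterations with constant parameters. The endpoint $p=\pi_n$ and the exact value for $n\le8$ are not decided.

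**MSC:** 47H05, 47H09, 65K05, 90C56.

**Keywords:** Monotone equations, Conjugate gradient method, Projection method, Convergence rate, Lower bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz. We study the speed of projection methods for the problem
$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$
which is assumed to be solvable.

Solodov and Svaiter [9] solved monotone equations by projecting onto separating hyperplanes, and Wang et al. [11] treated convex constraints. Xiao and Zhu [13] and Wang et al. [12] combined this technique with conjugate gradient directions. In [1], Abubakar, Kumam and Awwal modified the direction of [12] and proved $\liminf_k\|F(x_k)\|=0$ for the resulting method, called MSCG. Standard estimates strengthen this to $\liminf_k k^{1/2}\|F(x_k)\|=0$.

The exponent $1/2$ is familiar from related methods. Brézis and Lions [4] obtained it for the proximal point method. Davis and Yin [6] proved the rate $o(k^{-1/2})$ for the Krasnosel'skiĭ–Mann iteration and showed that the exponent cannot be raised in infinite dimension. Gu and Yang [8] found the exact worst case after $k$ proximal steps, attained by a planar rotation whose angle depends on $k$. These results do not say how slow one run on one finite-dimensional problem can be at all times.

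We answer this question for $n\ge9$. For $n\ge8$ put $m=\lfloor n/2\rfloor$ and
$$\pi_n=\min_{1\le b\le2}\frac{2+bD_n(b)}{2+2D_n(b)},\qquad
D_n(b)=\begin{cases}b^{m-1},&n=2m+1,\\ \max\{b^{m-2},\,b^{m-1}-2\},&n=2m.\end{cases}\tag{1.2}$$
For example, $\pi_9=0.7429\ldots$ solves $27p^4+32p=32$. For $n\ge9$ and any admissible parameters of MSCG, we prove the following.

* If $p<\pi_n$, every run with limit in $\operatorname{int}\Omega$ satisfies $\liminf_k k^p\|F(x_k)\|=0$ (Theorem 3.8).
* If $p>\pi_n$ and $\operatorname{int}\Omega\neq\emptyset$, some run with limit in $\operatorname{int}\Omega$ satisfies $\inf_{k\ge1} k^p\|F(x_k)\|>0$ (Theorem 4.3).

We know of no earlier determination of this exponent, even for the proximal point method. The interior condition is needed: with boundary limits allowed, the exponent is $1/2$ for every $n\ge2$ (Remark 4.5).

The mechanism is that a slow run must keep rotating, at ever lower frequencies. Monotonicity prevents it from reusing a plane of rotation until the amplitude has become much smaller. The number $\pi_n$ comes from the best schedule for the available planes.

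Section 2 recalls the algorithm. Section 3 proves the improved convergence statement, and Section 4 gives the matching examples and applications.

## 2. Preliminaries and algorithm

The norm is Euclidean. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. As in [1], we assume:

$(A_1)$ Problem (1.1) has a solution.

$(A_2)$ $F$ is monotone on $\mathbb R^n$.

$(A_3)$ $F$ is $L$-Lipschitz on $\mathbb R^n$.

We use two classical theorems (see [2]). By Minty's theorem, the resolvents $(I+\lambda A)^{-1}$, $\lambda>0$, of a maximal monotone operator are single-valued and everywhere defined, and the maps $2(I+A)^{-1}-I$ are exactly the nonexpansive maps of $\mathbb R^n$. By Kirszbraun's theorem, a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to a nonexpansive map of $\mathbb R^n$.

**Algorithm 2.1 (MSCG [1], with zero tolerance).**

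**Step 0.** Choose $x_0\in\Omega$, $\beta,r,\sigma>0$, $\mu\in(0,2)$ and $\rho\in(0,1)$. Set $k=0$.

**Step 1.** Put $F_k=F(x_k)$. Stop if $F_k=0$.

**Step 2.** Put $d_0=-F_0$. For $k\ge1$, with $d=d_{k-1}$, put
$$y=F_k-F_{k-1}+r(x_k-x_{k-1}),\qquad w=y+\Big(1+\max\Big\{0,-\frac{\langle d,y\rangle}{\|d\|^2}\Big\}\Big)d,$$
$$d_k=-F_k+\frac{\langle F_k,w\rangle d-\langle F_k,d\rangle w}{\langle d,w\rangle}.$$

**Step 3.** Take the largest $\alpha_k\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with $-\langle F(x_k+\alpha_kd_k),d_k\rangle\ge\sigma\alpha_k\|d_k\|^2$.

**Step 4.** Put $z_k=x_k+\alpha_kd_k$, $g_k=F(z_k)$, $\lambda_k=\mu\langle g_k,x_k-z_k\rangle/\|g_k\|^2$ and $x_{k+1}=P_\Omega(x_k-\lambda_kg_k)$. Increase $k$ and return to Step 1.

A run that stops is continued as a constant sequence.

**Lemma 2.2.** *Under $(A_2)$ and $(A_3)$ there is $C\ge1$, depending only on $L$ and the parameters, such that every iteration satisfies*
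$$C^{-1}\le\lambda_k\le C,\qquad \|x_k-z_k\|\le C\|g_k\|,\qquad 2\langle g_k,x_k-z_k\rangle\ge(\lambda_k+C^{-1})\|g_k\|^2,\tag{2.1}$$
*as well as $\|x_k-z_k\|\le C\|F_k\|$ and $C^{-1}\|F_k\|\le\|g_k\|\le C\|F_k\|$. If $(A_1)$ also holds, then $\sum\|F_k\|^2<\infty$ and $x_k$ converges to a solution.*

*Proof.* We follow [1]. Since $\langle F_k,d_k\rangle=-\|F_k\|^2$, we have $\|d_k\|\ge\|F_k\|$. In Step 2, $\langle d,w\rangle\ge\|d\|^2$, and $w$ may be replaced by $y$ in the numerator. Also $\|x_k-x_{k-1}\|\le\mu\beta\|d\|$. Hence $\|d_k\|\le C_1\|F_k\|$ with $C_1=1+2(L+r)\mu\beta$.

Every step length at most $1/((L+\sigma)C_1^2)$ passes the test in Step 3, so $\|x_k-z_k\|\asymp\|F_k\|$. Combine this with
$$\sigma\|x_k-z_k\|^2\le\langle g_k,x_k-z_k\rangle,\qquad \|g_k\|\le\|F_k\|+L\|x_k-z_k\|$$
to get $\|g_k\|\asymp\|F_k\|$ and $\lambda_k\asymp1$. The last part of (2.1) follows from $\mu<2$.

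For a solution $\bar x$ we have $\langle g_k,z_k-\bar x\rangle\ge0$, and (2.1) gives
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-2\lambda_k\langle g_k,z_k-\bar x\rangle-C^{-1}\lambda_k\|g_k\|^2.\tag{2.2}$$
Thus $(x_k)$ is bounded, $\sum\|g_k\|^2<\infty$, and every cluster point is a solution. Applying (2.2) to a cluster point gives convergence. ∎

The next definition is a variant of the hybrid extragradient framework of [10].

**Definition 2.3.** Let $A$ be a maximal monotone operator on $\mathbb R^n$ with a zero. An *extragradient sequence* satisfies $g_k\in A(z_k)$, $x_{k+1}=x_k-\lambda_kg_k$ and (2.1) for some $C$.

Such a sequence satisfies (2.2) and converges to a zero of $A$. If an infinite MSCG run converges to an interior point of $\Omega$, the projection is eventually inactive, so a tail of the run is an extragradient sequence.

**Lemma 2.4.** *Let $n\ge8$.*

1. *$\frac12<\pi_n\le\frac34$, and $p<\pi_n$ if and only if $(p-b/2)D_n(b)<1-p$ for all $b\in[1,2]$.*
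2. *$\pi_8=\frac34$, $\pi_{2m}\le\pi_{2m-1}$ for $m\ge5$, and $\pi_n<\frac34$ for $n\ge9$.*
3. *If $n\ge9$ is odd and $b$ is a minimizer in (1.2), then $\pi_nb^{m-1}>1$.*
4. *$\pi_n=\frac12+\frac{\ln n}n+O(\frac1n)$.*

*Proof.* The quotient in (1.2) equals $\frac b2+\frac{2-b}{2+2D_n(b)}$. It is $\frac34$ at $b=1$, is at least $\frac34$ for $b\ge\frac32$, and is nonincreasing in $D_n$. This gives part 1 and $\pi_{2m}\le\pi_{2m-1}$. For $n=8$ and $b\le\frac32$ we have $D_8=b^2$, and the bound $\frac34$ reduces to $(b-1)^2(2b+1)\ge0$.

For odd $n\ge9$, the derivative at $b=1$ has the sign of $3-m<0$. So $\pi_n<\frac34$ and the minimizer is interior. It maximizes $(\pi_n-b/2)b^{m-1}$, whence $\pi_n-b/2=\pi_n/m$ and $\pi_nb^{m-1}=m(1-\pi_n)>1$.

For part 4, the choice $b^{m-2}=m$ gives the upper estimate. For $b\le\frac32$ the quotient is at least $\frac12+\frac12\ln b+\frac18b^{-m}\ge\frac12+\frac{\ln(m/4)}{2m}$. ∎

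## 3. Convergence analysis

From now on the parameters of MSCG enter only through $C$, and their letters are reused. Fix $n\ge8$, $p\in(\frac12,\pi_n)$ and an extragradient sequence, translated so that its limit is $0$. In Lemmas 3.1–3.6 we assume, aiming at a contradiction, that
$$\|g_k\|\gtrsim k^{-p}\quad\text{for large }k.\tag{3.1}$$
Constants may depend on the sequence.

Let $s_k=\sum_{i<k}\lambda_i\asymp k$. On $[s_k,s_{k+1})$ define
$$G(s)=g_k,\quad Z(s)=z_k,\quad X(s)=x_k-(s-s_k)g_k,\quad R(s)=\|x_k\|.$$
Then $X'=-G$ and $R$ decreases to $0$. For large $s$, (2.1), (2.2) and (3.1) give
$$\|X-Z\|\lesssim\|G\|,\qquad \|X\|\le R\le\|X\|+C\|G\|,\qquad s^{-p}\lesssim\|G(s)\|\lesssim R(s),$$
$$\langle G,Z\rangle\ge0,\qquad\int_s^\infty\big(\langle G,Z\rangle+\|G\|^2\big)\lesssim R(s)^2.\tag{3.2}$$

Write $\operatorname{av}$ for a mean value. For a large integer $\tau$, divide $[e^\tau,2e^\tau]$ into $\tau^3$ blocks of length $l=e^\tau\tau^{-3}$. Since $\ln R$ varies by $O(\tau)$ there, $R$ varies by a factor at most $2$ on some $\lfloor\tau^{3/2}\rfloor$ consecutive blocks. The logarithms of the block means of $\|G\|$ are also $O(\tau)$. So among these blocks there is a block $I$, followed by a block $I'$, with $\operatorname{av}_I\|G\|\le2\operatorname{av}_{I'}\|G\|$. Put
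$$W_\tau=I\cup I',\qquad v_\tau=\operatorname{av}_{W_\tau}\|G\|,\qquad R_\tau=\max_{W_\tau}R.$$
A *sample at $\tau$* is a pair $(u,f)=\operatorname{av}_{W_\tau}(\varphi X,\varphi G)$, where the real function $\varphi$ is bounded by a constant independent of $\tau$.

The first lemma says that samples behave like points on the graph of a skew-symmetric matrix.

**Lemma 3.1.** *If $(u,f)$ and $(u',f')$ are samples at $\tau$ and $\tau'\ge\tau$, then*
$$|\langle f,u'\rangle+\langle u,f'\rangle|\lesssim\tau^3e^{-\tau}R_\tau^2.$$

*Proof.* Let $B(s,s')=\langle G(s),Z(s')\rangle+\langle G(s'),Z(s)\rangle$, and take means over $W_\tau\times W_{\tau'}$. Monotonicity gives $B(s,s')\le\langle G,Z\rangle(s)+\langle G,Z\rangle(s')$. By (3.2), $\operatorname{av}B_+\lesssim R_\tau^2/l$.

Since $G=-X'$, the mean of $G$ on either window has norm at most $R_\tau/l$. Thus $|\operatorname{av}B|\lesssim R_\tau^2/l$, and $|B|=2B_+-B$ gives $\operatorname{av}|B|\lesssim R_\tau^2/l$.

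Replacing $Z$ by $X$ changes this mean by $O(v_\tau v_{\tau'})$, which is $O(R_\tau^2/l)$ by (3.2) and Cauchy–Schwarz. Now multiply by the two bounded weights and average. ∎

Fix a smooth probability density $\chi$ supported in $[\frac13,\frac23]$, and let $G_h(s)=\int\chi(\xi)G(s+h\xi)\,d\xi$. Next we show that the steps do not cancel over short intervals. The averaging argument is modelled on the transportation formula and the Brøndsted–Rockafellar property in [5].

**Lemma 3.2.** *For $h_0=\sqrt l/\tau$ we have $\operatorname{av}_I\|G_{h_0}\|\gtrsim v_\tau$.*

*Proof.* We first show that, for $a\in A(y)$ and $k<k'$,
$$\sum_{i=k}^{k'-1}\|g_i\|^2\lesssim\|x_k-y\|^2+(k'-k)\|a\|^2.\tag{3.3}$$
Set $y_k=y$, $a_k=a$, and define $y_{i+1}=y_i-\lambda_ia_{i+1}$ with $a_{i+1}\in A(y_{i+1})$. Monotonicity gives $\|a_{i+1}\|\le\|a_i\|$. Expanding the square and using $\langle g_i-a_{i+1},z_i-y_{i+1}\rangle\ge0$, we get
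$$\|x_{i+1}-y_{i+1}\|^2-\|x_i-y_i\|^2\le-2\lambda_i\langle g_i-a_{i+1},x_i-z_i\rangle+\lambda_i^2\big(\|g_i\|^2-\|a_{i+1}\|^2\big).$$
By (2.1) and Young's inequality, the right side is at most $-c\|g_i\|^2+O(\|a\|^2)$ with $c>0$. Summation gives (3.3).

Now let $s$ lie in the left half of $I$. Let $M(s)=\operatorname{av}_{[s,s+h_0]}\|G\|$, and choose $k$ with $s+h_0/2\in[s_k,s_{k+1})$. For $\xi\in\operatorname{supp}\chi$ we have $\|Z(s+h_0\xi)-x_k\|\lesssim h_0M(s)$.

Write $x_k=y+\sqrt l\,a$ with $a\in A(y)$. Average the inequality $\langle G-a,Z-x_k+\sqrt l\,a\rangle\ge0$ at the points $s+h_0\xi$ against $\chi$. This gives
$$\|a\|^2\le\|G_{h_0}(s)\|\|a\|+O\big(\tau^{-1}M(s)(M(s)+\|a\|)\big),$$
so $\|a\|\lesssim\|G_{h_0}(s)\|+\tau^{-1/2}M(s)$.

Apply (3.3) to $O(l)$ steps covering $I'$. We get $lv_\tau^2\lesssim\int_{I'}\|G\|^2\lesssim l\|a\|^2$. Hence $v_\tau\lesssim\|G_{h_0}(s)\|+\tau^{-1/2}M(s)$. Average over $s$ and use $\operatorname{av}M\lesssim v_\tau$. ∎

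**Lemma 3.3.** *There are $h=h_\tau$ with $h_0\le h\lesssim R_\tau/v_\tau$ and vectors $u_{-1},u_0,u_1,u_2$ of norm $O(hv_\tau)$ such that:*

1. *$(u_i,u_{i+1}/h)$ is a sample at $\tau$ for $i=-1,0,1$;*
2. *$\|u_0\|,\|u_1\|\gtrsim\tau^{-2}hv_\tau$, and the cosine of their angle tends to $0$ as $\tau\to\infty$.*

*There is also a sample $(u_*,f_*)$ at $\tau$ with $\|u_*\|\gtrsim R_\tau$ and $\|f_*\|\le v_\tau$.*

*Proof.* Integration by parts gives $\|G_H\|\lesssim R_\tau/H$ on $I$. Let $H$ be the first of $2h_0,4h_0,\dots$ with $\operatorname{av}_I\|G_H\|\le\frac12\operatorname{av}_I\|G_{h_0}\|$. By Lemma 3.2,
$$H\lesssim R_\tau/v_\tau\lesssim e^{p\tau}=o(l).$$
There are $O(\tau)$ dyadic scales between $h_0$ and $H$. One of them, $h<H$, therefore satisfies $\operatorname{av}_I\|G_h-G_{2h}\|\gtrsim v_\tau/\tau$. Some coordinate of $G_h-G_{2h}$ satisfies the same estimate. Let $\epsilon(s)$ be its sign.

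Let $\psi$ be the compactly supported primitive of $\chi(\xi)-\frac12\chi(\xi/2)$, and define
$$u_i=h\operatorname{av}_{s\in I}\epsilon(s)\!\int\!\psi^{(i+1)}(\xi)G(s+h\xi)\,d\xi=\operatorname{av}_{s\in I}\epsilon(s)\!\int\!\psi^{(i+2)}(\xi)X(s+h\xi)\,d\xi.$$
Only times in $W_\tau$ contribute. Fubini's theorem gives part 1 and $\|u_i\|\lesssim hv_\tau$. The choice of $\epsilon$ gives $\|u_0\|\gtrsim hv_\tau/\tau$.

By Lemma 3.1, both $\|u_0\|^2+\langle u_{-1},u_1\rangle$ and $\langle u_0,u_1\rangle$ are $O(h\tau^3e^{-\tau})$. This is at most $\tau^{O(1)}e^{(2p-3/2)\tau}(hv_\tau)^2$. Since $p<\frac34$, part 2 follows.

Finally, $\operatorname{av}_{W_\tau}\|X\|\ge R_\tau/2-Cv_\tau\ge R_\tau/4$. Take as weight the sign of a suitable coordinate of $X$ to obtain $(u_*,f_*)$. ∎

We pass to logarithms:
$$\phi(\tau)=\ln h_\tau,\quad\nu(\tau)=-\ln v_\tau,\quad\varrho(\tau)=-\ln R_\tau,\quad\Theta(\tau)=\tau-\nu(\tau)+2\varrho(\tau).$$
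For large $\tau$, the function $\varrho$ is nonnegative and nondecreasing, and
$$\tfrac\tau2-O(\ln\tau)\le\phi\le\nu-\varrho+O(1),\qquad\nu\le p\tau+O(1),\qquad\Theta\ge(1-p)\tau+2\varrho-O(1).\tag{3.4}$$
We attach two objects to $\tau$.

* The *plane at $\tau$* is spanned by $u_0,u_1$. It has *slowness* $\phi$ and *depth* $\nu-\phi$.
* The *line at $\tau$* is spanned by $u_*$. It has slowness $\nu-\varrho$ and depth $\varrho$.

A plane or line at $\tau'$ *avoids* the plane at $\tau\le\tau'$ if its slowness is at least $\phi(\tau)+\frac12\sqrt{\tau'}$ and its depth is at most $\Theta(\tau)-\frac12\sqrt{\tau'}$.

**Lemma 3.4.** *Consider a list of planes, possibly followed by one line, all at sufficiently large times. If each member avoids all earlier members, then their dimensions sum to at most $n$.*

*Proof.* Let $u_i$, $i\in\{0,1\}$, belong to the plane at $\tau$. Let $u'$ be a spanning vector of a later member, at $\tau'$, and let $(u',f')$ be its sample. Apply Lemma 3.1 to $(u_{i-1},u_i/h_\tau)$ and $(u',f')$. With Lemma 3.3 this gives
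$$\frac{|\langle u_i,u'\rangle|}{\|u_i\|\|u'\|}\le\tau^{O(1)}\,\frac{e^{\phi(\tau)}\|f'\|+e^{-\Theta(\tau)}}{\|u'\|}\le(\tau')^{O(1)}e^{-\sqrt{\tau'}/2}.$$
So all cosines between distinct spanning vectors have absolute value less than $1/n$. Any $n+1$ such vectors would have a nonsingular Gram matrix, which is impossible. ∎

Let $\Phi$ be the running maximum of $\phi$, starting from a fixed large integer. Call $\tau$ a *jump* if $\phi(\tau)\ge\Phi(\tau-1)+\sqrt\tau$.

**Lemma 3.5.** *There are infinitely many jumps $\tau_1<\tau_2<\cdots$, and*
$$\Phi(\tau_{j+1}-1)\le\phi(\tau_j)+o(\tau_j),\qquad\tau_{j+1}\le2\phi(\tau_j)+o(\tau_j).$$

*Proof.* Choose $\delta\in(0,1)$ with $(p-\frac12)(1+\delta)<1-p$. By (3.4), the depth condition for avoidance holds for any two planes at times in $[T,(1+\delta)T]$, when $T$ is large.

On a jump-free subinterval of this range, $\Phi$ has increments smaller than $\sqrt{2T}$. If its total increase exceeded $2(m+1)\sqrt{2T}$, its first passages over levels spaced $2\sqrt{2T}$ apart would give $m+1$ planes contradicting Lemma 3.4.

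Summing a geometric series, we obtain $\Phi(\tau')\le\Phi(\tau)+O(\sqrt{\tau'})$ whenever $(\tau,\tau']$ contains no jump. All claims now follow from $\tau/2-O(\ln\tau)\le\Phi(\tau)\le p\tau+O(1)$. ∎

Put $b_j=\tau_{j+1}/\tau_j$ and $\ell_j=(p-b_j/2)\tau_j$. Call $j$ *regular* if the line at $\tau_j-1$ has slowness at least $\Phi(\tau_j-1)+\sqrt{\tau_j}$. Let $\Lambda_j$ be that line if $j$ is regular, and the line at $\tau_j$ otherwise. In both cases $\Lambda_j$ has slowness at least $\Phi(\tau_j-1)+\frac12\sqrt{\tau_j}$.

Let $\varrho_j$ be the depth of $\Lambda_j$. The sequence $\varrho_j$ is nondecreasing. By (3.4) and Lemma 3.5,
$$0\le\varrho_j\le\varrho(\tau_j)\le p\tau_j-\phi(\tau_j)+O(1)\le\ell_j+o(\tau_j).\tag{3.5}$$
The plane at $\tau_j$ also has depth at most $\ell_j+o(\tau_j)$.

Fix $\varepsilon>0$. For odd $n$ define
$$M=m-1,\qquad e_j=\ell_j+\varepsilon\tau_j,\qquad\theta_j=(1-p)\tau_j.$$
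For even $n$ define
$$M=m-2,\qquad e_j=\max\{\ell_j,\varrho_{j+1}\}+\varepsilon\tau_j,$$
$$\theta_j=\min\{(1-p)\tau_j+2\varrho_j,\ \tau_j-p\tau_{j-1}+2\varrho_{j-1}\}.$$
In both cases $e_j\asymp\theta_j\asymp\tau_j$ for large $j$.

**Lemma 3.6.** *For every sufficiently large $j_0$,*
$$\inf_{J\ge j_0}\ \prod_{j=j_0}^J\frac{e_j\,b_j^{M+1}}{\theta_{j+1}}>0.$$

*Proof.* We first check that
$$\Theta(\tau)\ge\theta_i-o(\tau_i)\qquad\text{for all }\tau\ge\tau_i-1.$$
This follows from (3.4), except when $n$ is even, $i$ is not regular and $\tau=\tau_i-1$. In that case Lemma 3.5 and (3.5) give
$$\nu(\tau)-\varrho(\tau)\le\phi(\tau_{i-1})+o(\tau_i)\le p\tau_{i-1}-\varrho_{i-1}+o(\tau_i).$$
As $\varrho(\tau)\ge\varrho_{i-1}$, we get $\Theta(\tau)\ge\tau_i-p\tau_{i-1}+2\varrho_{i-1}-o(\tau_i)$, as required.

Next, for large $i$, at most $M$ indices $j\ge i$ satisfy $e_j\le\theta_i$. Suppose that $j_1<\dots<j_{M+1}$ do. List the planes at $\tau_i-1,\tau_{j_1},\dots,\tau_{j_{M+1}}$, and for even $n$ append the line $\Lambda_{j_{M+1}+1}$. The slowness conditions for avoidance hold by construction. The depth conditions hold because of the margins $\varepsilon\tau_j$. The dimensions sum to $n+1$, contradicting Lemma 3.4.

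It follows that, for $j_0\le i\le J-M$, the $(i-j_0+M+1)$-th smallest of $e_{j_0},\dots,e_J$ exceeds $\theta_i$. With constants independent of $J$,
$$\prod_{j=j_0}^Je_j\gtrsim\prod_{i=j_0}^{J-M}\theta_i\gtrsim\tau_{J+1}^{-M-1}\prod_{j=j_0}^J\theta_{j+1}.$$
Since $\prod_{j=j_0}^J b_j=\tau_{J+1}/\tau_{j_0}$, the lemma follows. ∎

Even dimensions need one more inequality.

**Lemma 3.7.** *Let $n=2m\ge8$ and $\frac12<p<\pi_n$. If $1\le b\le2p$, $x=p-b/2$, $0\le r\le x$ and $r/b\le r'\le p-\frac12$, then*
$$\max\{x,br'\}\,b^{m-2}\Big(\frac{p-r'}{p-r}\Big)^{m-1}<\min\Big\{1-p+2r',\ 1-\frac{p-2r}b\Big\}.$$

*Proof.* Suppose first that $br'\ge x$. Put $c=2(p-r')\in[1,2p]$ and $\vartheta=2(p-r)/b\in[1,\frac32]$. The left side is $r'c^{m-1}\vartheta^{1-m}$. Lemma 2.4(1), applied at $c$ to the two branches of $D_n$, gives
$$r'c^{m-1}<1-p+2r',\qquad r'c^{m-1}<c(1-p)\le\tfrac12.$$
The first inequality handles the first entry of the minimum. The second handles the other entry, since
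$$\tfrac12\vartheta^{1-m}\le\tfrac12\vartheta^{-2}\le1-\tfrac\vartheta2\le1-\tfrac{p-2r}b.$$

Now suppose that $br'\le x$. As $r'\ge r/b$ and $b\ge1$, it suffices to prove
$$xb^{m-2}<\Big(1-p+\frac{2r}b\Big)\Big(\frac{p-r}{p-r/b}\Big)^{m-1}\qquad(0\le r\le x).$$
The logarithm of the right side is concave in $r$. At $r=0$ the inequality follows from Lemma 2.4(1). At $r=x$ it follows from the first case with $r'=x/b$. ∎

**Theorem 3.8.** *Let $n\ge8$ and $p<\pi_n$, or let $n\le8$ and $p<\frac34$. Every extragradient sequence in $\mathbb R^n$ satisfies $\liminf_k k^p\|g_k\|=0$. In particular, under $(A_1)$–$(A_3)$, every MSCG run with limit in $\operatorname{int}\Omega$ satisfies*
$$\liminf_{k\to\infty}k^p\|F(x_k)\|=0.$$

*Proof.* Smaller dimensions embed in $\mathbb R^8$, so assume $n\ge8$. We may also assume $p>\frac12$. If the conclusion fails, then (3.1) holds.

For odd $n$, the $j$-th factor in Lemma 3.6 is
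$$\frac{(p-b_j/2+\varepsilon)\,b_j^{m-1}}{1-p},$$
and $1\le b_j\le2$ for large $j$. By Lemma 2.4(1), for small $\varepsilon$ these factors are bounded by a constant less than $1$. This contradicts Lemma 3.6.

For even $n$, put $r_j=\varrho_j/\tau_j$. The $j$-th factor is
$$Q_j=\frac{\big(\max\{p-b_j/2,\ b_jr_{j+1}\}+\varepsilon\big)\,b_j^{m-2}}{\min\{1-p+2r_{j+1},\ 1-(p-2r_j)/b_j\}}.$$
By (3.5) and the monotonicity of $\varrho_j$, the triples $(b_j,r_j,r_{j+1})$ are bounded and all their limit points lie in the compact set described in Lemma 3.7. Hence there is $c<1$ such that, for small $\varepsilon$ and large $j$,
$$Q_j\le c\Big(\frac{p-r_j}{p-r_{j+1}}\Big)^{m-1}.$$
The last factors telescope, so the product tends to $0$. This again contradicts Lemma 3.6.

The statement on MSCG follows from Lemma 2.2. ∎

## 4. Slow examples and some applications

### 4.1. Equations attaining the exponent

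Sums of planar rotations give the slow examples of [6] in infinite dimension. Here only $m$ planes are available. We stop each rotation after use and start a slower one in the same plane. The map is defined near the intended trajectory and then extended by Kirszbraun's theorem, a device used by Genel and Lindenstrauss [7].

**Parameters.** Let $n\ge9$ and let $b$ be a minimizer in (1.2). Then $b>1$ by Lemma 2.4(2). For even $n$, assume for now that $D_n(b)=b^{m-1}-2$, so that $b^{m-1}\ge3$. The other case is handled in Theorem 4.3.

Choose $p\in(\pi_n,\frac34)$ close to $\pi_n$, then $q>\frac12$ close to $\frac12$, and then a large $N$. Put
$$\eta=\begin{cases}1/N,&n\text{ odd},\\ p-qb,&n\text{ even},\end{cases}\qquad\kappa=(p-qb)b^{m-1}-\frac{b^{m-1}-1}N.$$
The choices can be made so that
$$\kappa>1-p+2\eta,\qquad\kappa+qb^m>1+\eta,\qquad0<(p-qb)b^{m-1}<p,\qquad\eta<p-q.\tag{4.1}$$
Indeed, at $(p,q,N)=(\pi_n,\frac12,\infty)$ the first relation is an equality, and it becomes strict when $p$ increases. The second is strict there by Lemma 2.4(3) or by $b^{m-1}\ge3$. The middle term of the third equals $1-p$ or $1+p-b$. The fourth follows from $p>\frac12$ and $b>1$. Note also that $p-q<\frac14<\kappa<p$.

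For a large $T_0$ and $j\in\mathbb Z$, set
$$T_j=T_0^{\,b^j},\qquad\omega_j=T_j^{-q},\qquad a_j=T_{j-1}^{-p}/\omega_j,$$
$$R_j=T_j^{-\eta},\qquad\rho_j=T_j^{-p}\ln T_j,\qquad f_j=T_j^{q-p-1}\ln T_j.$$
By (4.1), $\omega_j\rho_j\le f_j=o(R_j/T_j)$.

A constant $K$ will be chosen before $T_0$. In Lemmas 4.1 and 4.2, implied constants may depend on $K$, but not on $T_0$, $j$ or $k$. The symbol $o(\cdot)$ refers to $T_0\to\infty$, uniformly in $j\ge1$ and $k$.

**The fields.** Write a point as $(w_1,\dots,w_m)\in\mathbb C^m$, with indices read modulo $m$. For odd $n$ there is one more real coordinate $w_*$. *Mode $j$* is the following field on the plane $w_j$:
$$H_j(w)=\big(\gamma_j(|w|)+T_j^{-1}+\mathbf i\,\omega_j\big)w,\qquad\gamma_j(r)=\frac{(r/a_j)^N+(r/a_j)^{1/p}}{T_{j-1}}.$$
The coordinate $w_*$ always carries the field $\gamma_*(|w_*|)w_*$, where $\gamma_*(r)=r^N$. From the definitions,
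$$(\omega_jr)^{1/p}\le\gamma_j(r),\qquad\gamma_j(r)\le2(\omega_jr)^{1/p}\ \text{ if }r\le a_j,\qquad1\le T_j\,\gamma_{j+m}(T_j^{-\kappa})\le2.\tag{4.2}$$

Stage $j\ge1$ replaces mode $j$ by mode $j+m$. Its *clock* is the coordinate $w_*$ for odd $n$ and $w_{j+1}$ for even $n$. Let $\xi_j(x)$ be the modulus of the clock divided by $R_j$; this also defines $\xi_0$. For even $n$ we have $R_j=a_{j+1}$.

Define $V_j(\xi,w)$ by the table below, with linear interpolation in $\xi$ across the gaps.

| Range | $V_j(\xi,w)$ |
|---|---|
| $\xi\ge11$ | $H_j(w)$ |
| $8\le\xi\le10$ | $(T_j^{-1}+\mathbf i\,\omega_j)w+f_jw/\max\{\lvert w\rvert,\rho_j\}$ |
| $6\le\xi\le7$ | $w/T_j$ |
| $\xi=5$ | $(w-T_j^{-\kappa})/T_j$ |
| $\xi=4$ | $w/T_j$ |
| $\xi\le3$ | $H_{j+m}(w)$ |

We call the term containing $f_j$ the *brake*. Let $F^{(j)}(x)$ have the component $V_j(\xi_j(x),w_j)$ in plane $j$, the components $H_i(w_i)$ for $j<i<j+m$, and the stated component on $w_*$.

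Write $\xi=\xi_j(x)$ and $t=T_j\xi^{-N}$. Let $\mathcal S_j$ be the set of points satisfying:

* **(S1)** $\xi\ge\frac12$, $t\ge T_{j-1}/K$ and $\xi_{j-1}(x)\le2$.
* **(S2)** $\gamma_i(|w_i|)\le K/t$ for $j\le i<j+m$.
* **(S3)** $|w_j|\le KT_j^{-\kappa}$ if $\xi\le8$; $\ |w_j|\le K\rho_j$ if $6.5\le\xi\le8$; $\ |w_j|\ge T_j^{-\kappa}/K$ if $\xi\le4$.

On $\mathcal S_j$ we have $T_{j-1}\lesssim t\lesssim T_j$, and the coefficient $\gamma$ of the clock is at least $1/t$. These conditions and (4.2) give, for $j\le i<j+m$,
$$\omega_i|w_i|\lesssim t^{-p},\qquad|w_i|\lesssim T_{i-m}^{-\kappa},\qquad\|F^{(j)}(x)\|\lesssim t^{-p}.\tag{4.3}$$
In particular, the sets $\mathcal S_j$ lie in a ball of radius $o(1)$ about $0$, and they shrink to $0$ as $j\to\infty$.

**Lemma 4.1.** *For fixed $K$ and large $T_0$, all $x\in\mathcal S_j$ and $x'\in\mathcal S_{j'}$ satisfy*
$$\langle F^{(j)}(x)-F^{(j')}(x'),x-x'\rangle\ge\|F^{(j)}(x)-F^{(j')}(x')\|^2.$$

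*Proof.* Let $\xi=\xi_j(x)$ and $\xi'=\xi_{j'}(x')$. Order the points so that $j<j'$, or $j=j'$ and $\xi\ge\xi'$. Let $U$ be the field $F^{(j)}$ with the first argument of $V_j$ frozen at $\xi$, and define $U'$ likewise for $x'$. The difference of values is $P+E$, where
$$P=U(x)-U(x'),\qquad E=U(x')-U'(x').$$
Put $D=\langle P,x-x'\rangle$. It suffices to show that $D\ge0$ and that $\|P\|^2$, $\|E\|^2$ and $|\langle E,x-x'\rangle|$ are each at most $o(1)D$.

Say that $x'$ has *reached change $i$* if $j'>i$, or if $j'=i$ and $\xi'<11$. For $j\le i<j+m$, the fields $U$ and $U'$ agree on plane $i$ unless $x'$ has reached change $i$. If it has, (4.3) and (S3) give
$$|w_i'|\lesssim T_i^{q-p},\qquad\text{and}\qquad|w_i'|\lesssim T_i^{-\kappa}\ \text{ if }j'>i\text{ or }\xi'\le8.\tag{4.4}$$

*The term $P$.* On each plane, $U$ is the sum of a radial term $\Gamma(|w|)w$, a rotation $\mathbf i\hat\omega w$, a nonnegative multiple of the brake, and a constant. On $w_*$ only the radial term occurs. Here $0\le r\Gamma'(r)\le N\Gamma(r)$.

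Put $\bar\Gamma=\Gamma(\max\{|w|,|w'|\})$. By (S2), (S3), (4.2) and (4.4), $\bar\Gamma=o(1)$. Since $2q>1$, we also have $\hat\omega^2=o(\bar\Gamma)$.

The difference of the radial terms has norm at most $(N+1)\bar\Gamma|w-w'|$. Its inner product with $w-w'$ is at least $\frac12\bar\Gamma|w-w'|^2$. The brake is $f_j/\rho_j=o(1)$ times the projection onto a disc, and that projection is firmly nonexpansive. Therefore, summing over the coordinates,
$$D\ge\tfrac12\sum\bar\Gamma\,|w-w'|^2,\qquad\|P\|^2\le o(1)D.\tag{4.5}$$
We may now assume that $E\ne0$.

*Case 1: $j=j'$ and $\xi'\ge\frac{13}{14}\xi$.* Only plane $j$ contributes to $E$. On $[\xi',\xi]$ the slopes of $V_j(\cdot,w_j')$ are bounded as follows.

* On $(10,11)$ the slope is $O(f_j)$, by (4.2) and (4.4).
* If $[\xi',\xi]$ meets $(7,8)$, then $6.5\le\xi'\le8$. By (S3), the slope there is $O(\omega_j\rho_j+f_j)$.
* On $(4,6)$ it has modulus $T_j^{-\kappa-1}$.
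* On $(3,4)$ it is $O(T_j^{-\kappa-1}+T_j^{-\kappa-qb^m})$, by (S3) and (4.2).

By (4.1), all of these are $o(R_j/T_j)$. Thus $\|E\|\le o(T_j^{-1})R_j(\xi-\xi')$.

Both the clock and plane $j$ have $\bar\Gamma\gtrsim1/T_j$. For plane $j$ with $\xi\le4$, this uses the lower bound in (S3). By (4.5),
$$D\gtrsim T_j^{-1}\big(R_j^2(\xi-\xi')^2+|w_j-w_j'|^2\big).$$
Both required bounds on $E$ follow.

*Case 2: all other pairs.* We claim that $\xi_j(x')\le\frac{13}{14}\xi$. This is clear if $j'=j$. If $x'$ has reached change $j+1$, its stage-$j$ clock has modulus $O(R_{j+1})$, so $\xi_j(x')=o(1)$. In the remaining case $j'=j+1$ and $\xi'\ge11$. Then $E\ne0$ forces $\xi>3$, while $\xi_j(x')\le2$ by (S1). This proves the claim.

The contribution of the clock to (4.5) now gives
$$D\gtrsim R_j^2/t,\qquad\text{where }t=T_j\xi^{-N}.$$

Consider a plane $i$, $j\le i<j+m$, in which $E$ is nonzero. By (S2), (S3), (4.2) and (4.4), all non-rotational terms of $U$ and $U'$ at $w_i'$ are $O(f_i)$. Also $|w_i-w_i'|\lesssim T_i^qt^{-p}$. As $t\lesssim T_i$, their contribution to $|\langle E,x-x'\rangle|$ is
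$$O(f_iT_i^qt^{-p})=O\big(t^{-1}T_i^{2q-2p}\ln T_i\big)=o(R_i^2/t).$$

The two rotation speeds lie in $[0,\omega_i]$, and they differ only when the second bound in (4.4) applies. Since $\mathbf iw_i'$ is orthogonal to $w_i'$, the rotations contribute at most
$$\omega_i|w_i||w_i'|\lesssim t^{-p}T_i^{-\kappa}\lesssim t^{-1}T_i^{1-p-\kappa}=o(R_i^2/t).$$

Finally, the squared norm of this component of $E$ is $O(f_i^2+\omega_i^2T_i^{-2\kappa})=o(R_i^2/T_i)$. Since $R_i\le R_j$, all these quantities are $o(D)$. ∎

By Lemma 4.1, the fields $F^{(j)}$ define a single map $F$ on $\bigcup_j\mathcal S_j$, and $I-2F$ is nonexpansive there. Extend $I-2F$ to $\mathbb R^n$ by Kirszbraun's theorem. The resulting $F$ is firmly nonexpansive, hence monotone and $1$-Lipschitz.

Choose $x_0$ with $\gamma_i(|w_i|)=1/T_0$ for $i=1,\dots,m$, and also for $i=*$ when $n$ is odd.

**Lemma 4.2.** *Given $C\ge1$, one can choose $K$ so that the following holds for all large $T_0$. Every finite or infinite sequence starting at $x_0$ with*
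$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad C^{-1}\le\lambda_k\le C,\qquad\|z_k-x_k\|\le C\|F(x_k)\|$$
*stays in $\bigcup_j\mathcal S_j$ and satisfies $\|F(x_k)\|\asymp(T_0+k)^{-p}$. If infinite, it converges to $0$.*

*Proof.* Put $s_k=T_0+\sum_{i<k}\lambda_i$. Stage 1 starts at $k=0$. Stage $j+1$ starts when $\xi_j(x_k)$ first becomes at most $1$.

During stage $j$, the *free* coordinates are $w_*$, the modes $j+1,\dots,j+m-1$, and mode $j$ as long as $\xi_j(x_k)>12$. For a free coordinate $w_i$, let $y_k=1/\gamma_i(|w_i|)$, evaluated at $x_k$. A star on $\asymp$ or $\lesssim$ means that the constants depend only on $N$ and $p$.

We prove by induction on $k$ that, during stage $j$,
$$T_{j-1}\lesssim_*s_k\le3T_j,\qquad y_k\asymp_*s_k\ \text{ for every free coordinate},\tag{4.6}$$
together with the bounds on $w_j$ in Steps 2 and 3 below. These bounds imply (S1)–(S3) with room to spare once $K$ is large. For the last condition in (S1), note that the previous clock decreases while it is free, and is $o(R_{j-1})$ in Steps 2 and 3.

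The current clock has $t/2\le y_k\le t$, so $t\asymp_*s_k$. By (4.3), $\|z_k-x_k\|\lesssim t^{-p}$. We shall see that this displacement is negligible relative to each bound in use. Hence $z_k\in\mathcal S_j$ too, and $F(z_k)=F^{(j)}(z_k)$. Constants depending on $K$ will affect only $o(1)$ errors, so the choice of $K$ is not circular.

Below, $w$, $w+e$ and $w^+$ denote the same coordinate of $x_k$, $z_k$ and $x_{k+1}$.

*Step 1: free motion.* For a free mode $i$, (4.2) and (4.6) give
$$\omega_i|w|\gtrsim\max\{t,T_{i-1}\}^{-p}.\tag{4.7}$$
Since $T_{i-m}\lesssim t\lesssim T_i$, the third relation in (4.1) and $2q>1$ yield
$$\frac{|e|}{|w|}\lesssim\omega_i+\frac{T_{i-m}^{-p}}{a_i}=o(1),\qquad t\,\omega_i\frac{|e|}{|w|}+t\,\omega_i^2\lesssim\omega_i^2T_i=o(1).$$
Consequently
$$|w^+|=|w|\Big(1-\lambda_k\big(y_k^{-1}+T_i^{-1}\big)(1+o(1))\Big).$$
The same holds for $w_*$ without the term $T_i^{-1}$, because $|w_*|=t^{-1/N}$. As $1\le r\gamma_i'(r)/\gamma_i(r)\le N$, we obtain
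$$\tfrac12\lambda_k\le y_{k+1}-y_k\le2N\lambda_k(1+y_k/T_i).\tag{4.8}$$
Mode $i$ is free for a total time at most $4T_i$. By Gronwall's inequality, $y_k\asymp_*y_{k_0}+s_k-s_{k_0}$ over any stretch of free motion. So $y_k\asymp_*s_k$ persists from the moment a coordinate becomes free.

At the start of stage $j$, all $y_k$ and $s_k$ are $o(T_j)$. Throughout the stage the clock has $y_k<T_j$, so (4.8) gives $s_k\le3T_j$.

While $1<\xi_j(x_k)\le12$, it follows that $s_k\asymp_*T_j$ and that each step decreases $\xi_j$ by an amount $\asymp_*\lambda_k/T_j$. In this range $\xi_j(z_k)=\xi_j(x_k)+o(1)$. When mode $j$ ceases to be free, it has $y_k\asymp_*T_j$, and so $|w_j|\lesssim_*T_j^{q-p}$.

*Step 2: stopping the old mode.* Suppose that $6.2\le\xi_j(x_k)\le12$. In plane $j$, the field at $z_k$ has the form $(\Gamma+\mathbf i\hat\omega)(w+e)$. Here $0\le\Gamma=o(1)$ includes the brake, and $0\le\hat\omega\le\omega_j$. Therefore
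$$|w^+|\le|w|-\lambda_k\Gamma(|w|-|e|)+O(\lambda_k\hat\omega T_j^{-p}).$$
Both $|e|$ and $|w^+-w|$ are $o(\rho_j)$. Over this phase the error terms sum to $O(T_j^{1-q-p})=o(T_j^{q-p})$. Thus $|w|\lesssim_*T_j^{q-p}$ persists.

When $\xi_j(z_k)\le10$, the brake has weight $\hat\omega/\omega_j$. Since $\omega_jT_j^{-p}=o(f_j)$, we then have
$$|w^+|\le|w|-\tfrac12\lambda_kf_j\,\hat\omega/\omega_j\qquad\text{whenever }|w|\ge2\rho_j.$$
While the clock passes from $9.5$ to $8.5$, we have $\hat\omega=\omega_j$ and $\sum\lambda_kf_j\asymp_*T_j^{q-p}\ln T_j$. So $|w|$ falls below $2\rho_j$ during this passage. It stays below $3\rho_j$ for the rest of the phase.

*Step 3: starting the new mode.* Now let $\xi_j(x_k)<6.2$. Until the first index with $\xi_j(z_k)<4$,
$$w^+=\Big(1-\frac{\lambda_k}{T_j}\Big)w+\frac{\lambda_k}{T_j}\big(c_kT_j^{-\kappa}-e\big),\qquad c_k=\big(1-|\xi_j(z_k)-5|\big)_+.$$
Both $\rho_j$ and $|e|$ are $o(T_j^{-\kappa})$. Hence $|w|\le2T_j^{-\kappa}$ in this phase. Once $\xi_j(x_k)\le4.5$, we also have $\operatorname{Re}w\gtrsim_*T_j^{-\kappa}$.

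From the first index with $\xi_j(z_k)<4$ onward, $c_k=o(1)$. As long as $|w|\le3T_j^{-\kappa}$, (4.2) gives
$$|w^+|=(1-\lambda_k\Gamma)|w|+o(\lambda_kT_j^{-\kappa-1}),\qquad0\le\Gamma\lesssim_*T_j^{-1}.$$
To bound the rotation errors here, we used $\omega_{j+m}^2=o(1/T_j)$ and $\omega_{j+m}T_j^{-p}=o(T_j^{-\kappa-1})$. The latter holds because
$$qb^m+p-\kappa>b^m-p(b^{m-1}-1)>1.$$
The remaining time in the stage is $\lesssim_*T_j$, so $|w|\asymp_*T_j^{-\kappa}$ until it ends. By (4.2), mode $j+m$ becomes free with $y_k\asymp_*T_j\asymp_*s_k$. These constants do not depend on earlier stages. The next clock has $y_k=o(T_{j+1})$, so it starts with $\xi_{j+1}>12$. The induction is complete.

*Step 4: the residual.* If $\xi_j(x_k)>12$, apply (4.7) to mode $j$. Otherwise $t\asymp T_j$, and we apply it to mode $j+1$. In both cases $\|F(x_k)\|\gtrsim t^{-p}$, and (4.3) gives the reverse bound. Finally, $t\asymp s_k\asymp T_0+k$. Each stage is finite by (4.6), so an infinite sequence converges to $0$. ∎

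**Theorem 4.3.** *Let $n\ge9$ and $p>\pi_n$, and let $\Omega\subset\mathbb R^n$ be closed and convex with nonempty interior. For any parameters in Algorithm 2.1, there are a firmly nonexpansive map $F$, a point $x_0\in\Omega$ and $c>0$ such that the run converges to a zero of $F$ in $\operatorname{int}\Omega$ and*
$$\|F(x_k)\|\ge c\,k^{-p}\qquad\text{for all }k\ge1.$$

*Proof.* It suffices to treat $p$ close to $\pi_n$. Translate so that $0\in\operatorname{int}\Omega$. Take $C$ from Lemma 2.2 with $L=1$, and take $T_0$ so large that all $\mathcal S_j$ lie in $\Omega$. By induction, Lemmas 2.2 and 4.2 give $x_k-\lambda_kF(z_k)\in\Omega$ for every $k$. So the projection is never active, and Lemma 4.2 applies to the whole run. Continuity gives $F(0)=0$.

It remains to treat even $n$ with $D_n(b)=b^{m-2}$ at the chosen minimizer. Then $\pi_n=\pi_{n-1}$ by Lemma 2.4(2). Use the example in dimension $n-1$ and append a zero component to $F$ and to $x_0$. The last coordinate of $x_k$ stays zero, and Lemma 4.2 applies to the others. ∎

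### 4.2. Fixed point iterations and boundary solutions

**Corollary 4.4.** *Let $n\ge9$ and $\alpha\in(0,1)$. Consider $x_{k+1}=(1-\alpha)x_k+\alpha Tx_k$, where $T:\mathbb R^n\to\mathbb R^n$ is nonexpansive and has a fixed point. The supremum of the $p$ for which*
$$\liminf_{k\to\infty}k^p\|x_k-Tx_k\|=0$$
*holds for all $T$ and $x_0$ is $\pi_n$. The case $\alpha=\frac12$ is the proximal point method with constant step.*

*Proof.* Write $T=2(I+A)^{-1}-I$. The choices $z_k=(I+A)^{-1}x_k$, $g_k=\frac12(x_k-Tx_k)$ and $\lambda_k=2\alpha$ give an extragradient sequence, so Theorem 3.8 applies. Conversely, take $T=I-2F$ with $F$ as above, and use Lemma 4.2 with $z_k=x_k$ and $\lambda_k=2\alpha$. ∎

**Remark 4.5.** Lemma 2.2 gives $\liminf k^{1/2}\|F(x_k)\|=0$ for every MSCG run. If boundary limits are allowed, no larger exponent is possible for any $n\ge2$. This follows from the familiar example of slow projections between tangent sets (compare [3]).

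Let $\Omega=\mathbb R^n_+$ and $N\ge2$. Take $F=I-P_E$, where $E=\{x:x^{(2)}\le-|x^{(1)}|^N\}$. At $x_k=(u_k,0,\dots,0)$ with $u_k>0$ small, we have $\|F(x_k)\|\asymp u_k^N$ and $z_k=x_k+O(u_k^N)$. Hence
$$F(z_k)=\theta\,(Na^{N-1},1,0,\dots,0),\qquad0\le\theta\lesssim u_k^N,\quad a\asymp u_k.$$
After projection, $x_{k+1}$ has the same form as $x_k$, and $0\le u_k-u_{k+1}\lesssim u_k^{2N-1}$. It follows that $\|F(x_k)\|\gtrsim k^{-N/(2N-2)}$. The exponent tends to $\frac12$ as $N\to\infty$.

## 5. Conclusions

For runs with an interior limit in dimension $n\ge9$, the convergence theorem of [1] remains true with a factor $k^p$ for every $p<\pi_n$, and fails for every $p>\pi_n$. Both proofs use only the estimates of Lemma 2.2. Therefore no change of search direction or parameters that preserves those estimates can improve the exponent. We have not decided the endpoint $p=\pi_n$. For $n\le8$ we have shown only that every $p<\frac34$ is admissible.

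## References

[1] A. B. Abubakar, P. Kumam and A. M. Awwal. A modified self-adaptive conjugate gradient method for solving convex constrained monotone nonlinear equations with applications to signal recovery problems. *Bangmod Int. J. Math. & Comp. Sci.*, 5(1–2):1–26, 2019.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[3] J. M. Borwein, G. Li and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM Journal on Optimization*, 24(1):498–527, 2014.

[4] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel Journal of Mathematics*, 29(4):329–345, 1978.

[5] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Springer, 1998.

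[6] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, 2016.

[7] A. Genel and J. Lindenstrauss. An example concerning fixed points. *Israel Journal of Mathematics*, 22:81–86, 1975.

[8] G. Gu and J. Yang. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495, 2019.

[9] M. V. Solodov and B. F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 355–369. Springer, 1998.

[10] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

[11] C. Wang, Y. Wang and C. Xu. A projection method for a system of nonlinear monotone equations with convex constraints. *Mathematical Methods of Operations Research*, 66(1):33–46, 2007.

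[12] X. Y. Wang, S. J. Li and X. P. Kou. A self-adaptive three-term conjugate gradient method for monotone nonlinear equations with convex constraints. *Calcolo*, 53(2):133–145, 2016.

[13] Y. Xiao and H. Zhu. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *Journal of Mathematical Analysis and Applications*, 405(1):310–319, 2013.
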